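# The exact worst-case cost of preventing artificial supply shortages in on-demand mobility

Claude

*Autonomous unpublished manuscript*

**Ride-hailing drivers can raise surge prices by going offline together. A wage that ignores supply removes this incentive, but it no longer tells drivers when they are needed. Here we determine how much efficiency must be given up to remove the incentive. The platform knows the demand but not the drivers' costs. Drivers decide individually whether to show up, and a coalition holding up to a fraction $\alpha$ of those present at each place and time may then hide. In a mean-field model, the largest fraction of optimal welfare that can be guaranteed over all markets and entry equilibria, with no such coalition gaining, is exactly $1/[1+\alpha(1-\alpha)^{1/\alpha-1}]$. This is about 96% for $\alpha=0.1$ and one half for $\alpha=1$. A self-financing two-fare lottery attains the bound for all bounded demand curves on every network of round-trip services. In a stochastic model of one location, the same constant is asymptotically optimal among all algorithms that deter hiding, including those that use history, randomization, driver identities or subsidies. We also find the exact mean-field guarantee for a single fare passed on to the drivers, and show that a cap and a floor on the market-clearing fare cannot combine deterrence with any positive guarantee.**

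## Introduction

A surge price has two tasks. It allocates vehicles to the riders who value them most, and it tells drivers whether showing up is worth their time. Both call for a price that rises when few drivers are online. Schröder, Storch, Marszal and Timme [1] showed that this response also rewards groups of drivers for switching off their apps, and they found price patterns consistent with such behavior in several cities. They argued that the incentive is generic and that limiting the surge fee is no effective remedy. This leaves open whether any pricing scheme can remove the incentive and still perform its two tasks.

Later work gives remedies in particular models. Tripathy, Bai and Heese [2] study bonuses and freeze periods. Yu, Ma and Wierman [3] prove that on/off cycles can be Nash equilibria and that price floors can suppress them. Closest to our question, Bai, Heese and Tripathy [4] deter hiding on a profit-maximizing platform by making total pay increase with the number of drivers online. Their principle is the case $\alpha=1$ of the condition used below.

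Incentive-compatible surge pricing [5,6] addresses deviations by single drivers. In economic theory, the withholding of endowments was studied by Postlewaite [7], and resistance to collusion is known to favor posted prices [8,9]. Worst-case bounds exist for Cournot markets [10] and regulated monopolies [11]. To our knowledge, no earlier work determines the welfare that must be lost to make hiding unprofitable when drivers enter freely.

Here we find this loss exactly, in the worst case over markets, for every coalition size. We first solve the problem on mean-field networks and then carry the answer over to a finite fleet with random requests and round trips.

## Results

Consider finitely many driver zones $i$ and request classes $j$. A driver from zone $i$ needs time $\tau_{ij}\in(0,\infty]$ to serve a class-$j$ request and return. The demand $D_j(p)$ is the mass of class-$j$ riders who value a ride at $p$ or more. A zone may stand for a location in a given period, so demand may vary arbitrarily between periods (see Methods).

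The platform observes the vector $S$ of online supply. A *scheme* specifies, for each $S$, the fares, the rides served and the wages $w_i(S)\ge0$ per unit of online time. We write $V(S)$ for the total value of the rides served and $W(S)$ for the largest value that supply $S$ could deliver.

Suppose that supply $S$ is present, and that a coalition owns a part $y$ of it and hides a part $h$. Its members have already paid the cost of being there and may share their earnings. For $0<\alpha\le1$, the scheme is **$\alpha$-immune** if

$$
(y-h)\cdot w(S-h)\le y\cdot w(S)\qquad\text{whenever } 0\le h\le y\le\alpha S, \tag{1}
$$

with inequalities read zone by zone.

Being present with supply $s$ costs the drivers $C(s)$, a convex function unknown to the platform. Supply $S$ is an *entry equilibrium* if it maximizes $w(S)\cdot s-C(s)$ over $s$. The scheme has **efficiency $r$** if

$$
V(S)-C(S)\ge r\,\mathrm{OPT},\qquad \mathrm{OPT}=\sup_s\,[W(s)-C(s)], \tag{2}
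$$

for every $C$ and every entry equilibrium $S$. Define

$$
\beta(\alpha)=\alpha(1-\alpha)^{1/\alpha-1},\qquad \rho(\alpha)=\frac1{1+\beta(\alpha)}, \tag{3}
$$

with $\beta(1)=1$.

**Theorem 1.** *Let $0<\alpha\le1$.*

*(a) Every mean-field market has an $\alpha$-immune scheme with efficiency $\rho(\alpha)$. It quotes at most two fares per class, assigned by lottery. Its fare revenue equals its wage bill at every $S$, and it has an entry equilibrium for every $C$.*

*(b) Consider the unit market, which has one zone, round-trip time 1 and a unit mass of riders with value 1. No $\alpha$-immune scheme for this market has efficiency above $\rho(\alpha)$, even if the platform may keep fares or pay subsidies.*

The obstruction is easiest to see in the unit market with $\alpha=1$. If drivers are expensive, efficiency $r$ requires paying the full value of a ride until nearly a mass $r$ of them has entered. Immunity then keeps the wage bill at least $r$ at all larger supplies. If drivers are cheap, they crowd in until their costs consume that wage bill, a form of excess entry [12]. The remaining welfare is at most $1-r$, so $r\le1/2$. Against smaller coalitions the wage may fall faster, and $\rho(\alpha)=1-\alpha/e+O(\alpha^2)$.

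The optimal scheme sets wages by clearing the market against the modified demand curves

$$
\tilde D_j(p)=\rho\,\max_{v\ge p}\,(v/p)^{\alpha}D_j(v). \tag{4}
$$

Each is the smallest curve above $\rho D_j$ whose price elasticity is everywhere at least $\alpha$. For one zone and one class with $\tau=1$, the resulting wage is

$$
w(S)=\max_v\; v\,\min\Big\{1,\big(\rho D(v)/S\big)^{1/\alpha}\Big\}. \tag{5}
$$

A random fraction $\rho$ of the riders is quoted the wage cost of the ride. This group alone secures the efficiency guarantee. The other riders are quoted a higher fare, which pays for the drivers who stand idle. A fraction $\rho\beta=1-\rho$ of the riders always suffices for this, whatever the demand curve.

Equation (4) is in the spirit of ironing [13], and two-price lotteries are familiar from monopoly pricing [14]. The constant $\beta$ also appears in selfish routing with latencies of degree $\alpha/(1-\alpha)$ [15].

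A real algorithm has more instruments than a mean-field scheme. It can learn, freeze prices, punish log-offs, reward seniority or admit only selected drivers. A real coalition can likewise time and rotate its absences. We therefore turn to a version of the dynamic game of Ref. [1] in which riders do not wait. Requests reach one location as a Poisson process of rate $M$, round trips have an arbitrary distribution with mean 1, and there are $N$ potential drivers (see Methods).

**Theorem 2.** *Consider this stochastic model with ride values at most $\bar v$, and let $0<\alpha\le1$.*

*(a) The scheme of Theorem 1, evaluated at the current number of online drivers, satisfies the immunity condition (1) at every instant of every sample path. Entry equilibria exist. In each of them, the long-run welfare rate is at least*

$$
\rho(\alpha)\,\mathrm{OPT}-\bar v\big(\sqrt M+1/\alpha\big), \tag{6}
$$

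*and the platform's deficit rate is at most $\bar v\sqrt M$.*

*(b) Let all rides be worth 1 and let $r>\rho(\alpha)$. There are $\varepsilon>0$ and $K$ such that the following holds for all integers $M\ge K$ and $N\ge KM$. Every $\alpha$-immune algorithm with nonnegative pay has, for some profile of driver costs, an entry equilibrium with welfare rate below $r\,\mathrm{OPT}-\varepsilon M$.*

Thus the additional instruments do not improve the worst-case constant in large markets. Part (a) also covers the maneuver described in Ref. [1], in which drivers reconnect before the fare has fallen. Pay accrues according to the current online count, so a stale fare earns them nothing.

Finally, consider mean-field *single-fare schemes*. These quote one fare per class as a deterministic function of $S$, ration at random if necessary, and pay out all revenue as wages. Let $\rho_1(\alpha)$ be the largest $r\in[0,1)$ such that

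$$
r^{1/\alpha}\Big(1+\frac{r\ell}{1-r}\Big)\le e^{(1/\alpha-1)\ell}\qquad\text{for all }\ell\ge0. \tag{7}
$$

**Theorem 3.** *Let $0<\alpha\le1$.*

*(a) The largest efficiency that $\alpha$-immune single-fare schemes can attain in every mean-field market is $\rho_1(\alpha)$. In particular, it is zero for $\alpha=1$.*

*(b) In the unit market, suppose that the market-clearing fare is restricted by a fixed floor and cap and passed on to the drivers. No choice of floor and cap gives both $\alpha$-immunity and positive efficiency.*

| Coalition share $\alpha$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| All schemes, $\rho$ | 0.963 | 0.905 | 0.800 | 0.679 | 0.589 | 0.500 |
| Single fare, $\rho_1$ | 0.962 | 0.899 | 0.772 | 0.592 | 0.410 | 0 |

**Table 1. Best worst-case efficiency compatible with immunity.** The entries are rounded values from Eqs. (3) and (7). A single fare is nearly optimal against small coalitions, while the second fare matters against large ones.

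## Discussion

In the models studied here, dynamic pricing need not reward artificial shortages, and the worst-case cost of removing the reward depends only on the coalition share. At a single location, a 1% increase in online supply may lower the wage by at most about $1/\alpha$ percent. Immunity thus restricts the slope of pay, whereas a cap restricts its level. This supports the doubts about caps raised in Ref. [1].

For $\alpha=1$, tolerating manipulation does not help either. Suppose that, under an arbitrary scheme for the unit market, all drivers present hide optimally and split their earnings equally. Their total pay $\max_{s\le S}s\,w(s)$ is nondecreasing in $S$. The induced outcome is therefore itself a 1-immune scheme, and its efficiency is at most $1/2$. For $\alpha<1$ we make no claim about schemes that tolerate some hiding.

The results have several limits. The platform knows the demand, riders cannot redraw their fare, and service times do not depend on the number of idle drivers. Immunity concerns one coalition at a time and drivers who are already present. It does not cover cartels that coordinate entry or relocation. Welfare means total surplus, so the theorems do not say how high driver earnings ought to be. Particular markets may also allow better guarantees than the worst case.

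## Methods

**Mean-field market.** Every zone can serve some class, and every class can be served from some zone. A flow $x_{ij}\ge0$ of rides is feasible if $\sum_j\tau_{ij}x_{ij}\le S_i$ for all $i$. Sums, minima and maxima involving $\tau_{ij}$ run over its finite entries. If requests must be served within their own period, our construction separates across periods and uses only current data.

**Riders.** Each class has finite mass and values in $[0,\bar v]$, with a positive mass of positive values. Thus $D_j$ is bounded, nonincreasing and left-continuous. The rider surplus at fare $p$ is $U_j(p)=\int_p^\infty D_j(u)\,du$. A rider whose value equals the quoted fare may be served or not, as the platform chooses. Values, fares and wages are net of any running cost of the trip, which depends only on the class and is reimbursed to the driver.

**Drivers.** The cost $C$ maps nonnegative supply vectors to $[0,\infty]$. It is convex and lower semicontinuous, satisfies $C(0)=0$, and is infinite outside a bounded set. It may couple different zones and periods.

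**Stochastic model.** Values and round-trip times form independent i.i.d. sequences, and a trip's duration is unknown at dispatch. We set $D(p)=M\Pr(\text{value}\ge p)$. A request not served on arrival is lost. A driver is online while on a trip, or while idle and accepting dispatches.

An *algorithm* quotes fares, dispatches drivers and makes nonnegative payments. It may randomize and use the whole observed history, including identities. It does not know the drivers' costs, cannot tell an offline driver from an absent one, and pays nothing to drivers who are never online. It is $\alpha$-immune if no group of at most a fraction $\alpha$ of those present can raise its expected long-run pay by any on/off strategy while the others stay online.

**Entry in the stochastic model.** Driver $d$ pays $c_d\ge0$ per unit time to be present. When exactly the set $A$ is online throughout, $w_d(A)$ denotes the expected long-run pay rate of $d\in A$. We assume that the long-run rates exist and are finite. The set $A$ is an entry equilibrium if $w_d(A)\ge c_d$ for $d\in A$ and $w_d(A\cup\{d\})\le c_d$ for $d\notin A$. Welfare is the rate of ride value minus $\sum_{d\in A}c_d$. OPT is its supremum over all sets of drivers and all service policies.

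---

# Appendix

Section S1 proves Theorem 1(b), and Section S2 constructs the scheme of Theorem 1(a). Section S3 proves Theorem 2, and Section S4 proves Theorem 3. We fix $\alpha$ and abbreviate $\beta=\beta(\alpha)$ and $\rho=\rho(\alpha)$.

## S1. The limit on efficiency

Consider any $\alpha$-immune scheme with one zone. Taking $y=\alpha S$ in Eq. (1) gives

$$
w(S)\ge\Big(1-\frac h{\alpha S}\Big)w(S-h)\qquad(0\le h\le\alpha S,\ S>0).
$$

Apply this along a geometric partition of $[s,S]$ and let the mesh tend to zero. The product of the factors converges to $(s/S)^{1/\alpha}$, so

$$
w(S)\ge(s/S)^{1/\alpha}\,w(s)\qquad(0<s\le S). \tag{S1}
$$

Now suppose the scheme has efficiency $r>0$ in the unit market. Efficiency $r$ implies every smaller efficiency, so we may assume $r<1$. Any $S>0$ is an entry equilibrium for the cost $C(s)=w(S)\,s$ on $[0,S+1]$. For this cost, $\mathrm{OPT}=(1-w(S))^+$. Hence

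$$
\min(S,1)-S\,w(S)\ge r\,(1-w(S))^+. \tag{S2}
$$

For $S<r$, this forces $w(S)=1$. For $S\ge1$, it gives $(S-r)\,w(S)\le1-r$. Letting $s\uparrow r$ in Eq. (S1), we obtain

$$
(S-r)\,(r/S)^{1/\alpha}\le1-r\qquad(S\ge1). \tag{S3}
$$

Suppose $r>\rho$. If $\alpha<1$, then $r>\rho\ge1-\beta\ge1-\alpha$, so we may take $S=r/(1-\alpha)>1$. The left side of Eq. (S3) then equals $r\beta$. If $\alpha=1$, it tends to $r=r\beta$ as $S\to\infty$. In both cases $r\beta\le1-r$, which contradicts $r>\rho$. This proves Theorem 1(b). ∎

## S2. An optimal self-financing scheme

For later use we replace the prefactor in Eq. (4) by a parameter $r\in(0,1)$:

$$
\tilde D_j(p)=r\max_{v\ge p}(v/p)^\alpha D_j(v),\qquad \Psi_j(p)=\int_p^\infty\tilde D_j(u)\,du.
$$

The maximum is attained because $D_j$ is upper semicontinuous and vanishes above $\bar v$. The function $p^\alpha\tilde D_j(p)$ is nonincreasing and left-continuous. Moreover, $\tilde D_j\ge rD_j$, and $\tilde D_j(p)\to\infty$ as $p\downarrow0$.

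Call a pair $(p,x)$ *admissible* for class $j$ if $p>0$ and $\tilde D_j(p+)\le x\le\tilde D_j(p)$. Equivalently, $-x$ is a subgradient at $p>0$ of the convex nonincreasing function $\Psi_j$.

### S2.1 Fares

**Lemma 1.** *Let $r=\rho$ and let $(p,x)$ be admissible for a class with demand $D$. There is a fare $q\ge p$ with the following property. Quoting $p$ to a random fraction $\rho$ of the riders and $q$ to the rest yields at most $x$ rides, revenue exactly $px$, and rider surplus at least $\rho\,U(p)$.*

*Proof.* We serve every rider whose value exceeds the quote, so the first group receives surplus $\rho\,U(p)$.

Admissibility gives $x\ge\rho D(p+)$. If $x\le\rho D(p)$, admit enough indifferent riders to serve exactly $x$ in the first group, and make $q$ prohibitive.

Otherwise serve $\rho D(p)$ riders in the first group and put $g=x-\rho D(p)>0$. The second group must supply revenue $pg$. Let $v$ attain the maximum in $\tilde D(p)$ and put $z=p/v\in(0,1]$. Since $D(p)\ge D(v)$,

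$$
pg\le\rho\,vD(v)\,(z^{1-\alpha}-z)\le\rho\beta\,vD(v)=(1-\rho)\,vD(v).
$$

Here we used $\sup_{0<z\le1}(z^{1-\alpha}-z)=\beta$. For $\alpha<1$ the supremum is attained at $z=(1-\alpha)^{1/\alpha}$.

Let $q$ be the largest fare with $(1-\rho)\,qD(q)\ge pg$. Then $q\ge v\ge p$ and $(1-\rho)\,qD(q+)\le pg$. We can therefore serve exactly $pg/q\le g$ riders in the second group. The total revenue is $px$, and the number of rides is at most $x$. ∎

### S2.2 Wages

For a wage vector $w\ge0$, let $\pi_j(w)=\min_i\tau_{ij}w_i$ be the least wage cost of a class-$j$ ride. Put

$$
F(w)=\sum_j\Psi_j(\pi_j(w)),\qquad L_S(w)=S\cdot w+F(w).
$$

**Lemma 2.** *The function $L_S$ has a least minimizer $w(S)$, which is nonincreasing in $S$. Every minimizer $w$ is strictly positive and has a flow $x_{ij}\ge0$ such that*

1. *$\sum_j\tau_{ij}x_{ij}=S_i$ for all $i$;*
2. *$x_{ij}>0$ only if $\tau_{ij}w_i=\pi_j(w)$;*
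3. *$(\pi_j(w),x_j)$ is admissible, where $x_j=\sum_ix_{ij}$.*

*Proof.* We have $\Psi_j(\pi_j(w))=\max_i\Psi_j(\tau_{ij}w_i)$, so $F$ is convex and lower semicontinuous. Truncating all wages at $\bar v/\min_{i,j}\tau_{ij}$ does not increase $L_S$. Hence a minimizer exists.

Suppose a minimizer had zero coordinates, and raise all of them to $\epsilon$. The linear term grows by $O(\epsilon)$. Because $\tilde D_j(0+)=\infty$, the decrease of $F$ divided by $\epsilon$ tends to infinity as $\epsilon\downarrow0$. This is a contradiction, so minimizers are positive.

Monotonicity follows from the lattice argument of Topkis [16]. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Then

$$
\pi_j(w\wedge w')=\min\{\pi_j(w),\pi_j(w')\},\qquad \pi_j(w\vee w')\ge\max\{\pi_j(w),\pi_j(w')\}.
$$

Thus $F(w\wedge w')+F(w\vee w')\le F(w)+F(w')$. For $S'\le S$ it follows that

$$
L_S(w\wedge w')+L_{S'}(w\vee w')\le L_S(w)+L_{S'}(w')-(S-S')\cdot(w-w\wedge w').
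$$

So if $w$ minimizes $L_S$ and $w'$ minimizes $L_{S'}$, then $w\wedge w'$ minimizes $L_S$. Taking $S'=S$ shows that a minimizer with the smallest coordinate sum is the least minimizer. Taking $S'\le S$ then gives $w(S)\le w(S')$.

At a minimizer, $-S\in\partial F(w)$. By the subgradient rule for a maximum, $\partial(\Psi_j\circ\pi_j)(w)$ is the convex hull of the vectors $-\tau_{ij}x\,\mathbf e_i$ with $\tau_{ij}w_i=\pi_j$ and $(\pi_j,x)$ admissible. A zone with $\tau_{ij}w_i>\pi_j$ can attain the maximum only if $\tilde D_j(\pi_j+)=0$. It then contributes only the zero vector, which is already in this hull. Decomposing $-S$ into one subgradient per class gives the flow. ∎

The scheme takes $r=\rho$, pays the wages $w=w(S)$, and applies Lemma 1 to each pair $(\pi_j,x_j)$. It serves at most $x_j$ rides of class $j$, so it is feasible. By properties 1 and 2, its revenue is

$$
\sum_j\pi_jx_j=S\cdot w, \tag{S4}
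$$

which is the wage bill. With one zone, one class and $\tau=1$, the wage at $S>0$ is the largest $p$ with $\tilde D(p)\ge S$. This is Eq. (5).

### S2.3 Immunity

**Lemma 3.** *Let $S'\le S$, and let $w\le w'$ minimize $L_S$ and $L_{S'}$, respectively. Then*

$$
\alpha\,S\cdot(w'-w)\le(S-S')\cdot w'. \tag{S5}
$$

*Proof.* Let $\pi,x$ and $\pi',x'$ be the corresponding ride costs and flows. Put

$$
J=\{i:w'_i>w_i\},\qquad Q=\{j:\pi'_j>\pi_j\}.
$$

For $j\in Q$, admissibility and the monotonicity of $p^\alpha\tilde D_j(p)$ give $(\pi'_j)^\alpha x'_j\le\pi_j^\alpha x_j$. By the inequality between the geometric and arithmetic means,

$$
\pi'_jx'_j\le\pi_j^\alpha(\pi'_j)^{1-\alpha}x_j\le\big(\alpha\pi_j+(1-\alpha)\pi'_j\big)x_j.
$$

In the flow $x'$, zones in $J$ serve only classes in $Q$. Indeed, $i\in J$ and $x'_{ij}>0$ imply $\pi'_j=\tau_{ij}w'_i>\tau_{ij}w_i\ge\pi_j$.

In the flow $x$, classes in $Q$ are served only from $J$. Indeed, $j\in Q$ and $x_{ij}>0$ imply $\tau_{ij}w_i=\pi_j<\pi'_j\le\tau_{ij}w'_i$.

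Combining these three facts,

$$
\sum_{i\in J}S'_iw'_i\le\sum_{j\in Q}\pi'_jx'_j\le\sum_{j\in Q}\sum_{i\in J}\big(\alpha\pi_j+(1-\alpha)\pi'_j\big)x_{ij}\le\sum_{i\in J}S_i\big(\alpha w_i+(1-\alpha)w'_i\big).
$$

For $i\notin J$ we have $w'_i=w_i$ and $S'_i\le S_i$. Adding these zones gives $S'\cdot w'\le\alpha S\cdot w+(1-\alpha)S\cdot w'$, which is Eq. (S5). ∎

Let a coalition own $y\le aS$, where $a\le\alpha$, and hide $h\le y$. Put $w=w(S)$ and $w'=w(S-h)\ge w$. By Lemma 3, its pay changes by

$$
y\cdot(w'-w)-h\cdot w'\le-\Big(1-\frac a\alpha\Big)\,h\cdot w'\le0.
$$

The scheme is therefore $\alpha$-immune. If $a<\alpha$, any nonzero hiding causes a strict loss.

### S2.4 Efficiency and existence of equilibria

Let $\Gamma(w)=\max_s[w\cdot s-C(s)]\ge0$. Let $S$ be an entry equilibrium with wages $w$ and ride costs $\pi$. The value of the rides is rider surplus plus revenue. By Lemma 1 and Eq. (S4),

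$$
V(S)-C(S)\ge\rho\sum_jU_j(\pi_j)+S\cdot w-C(S)=\rho\sum_jU_j(\pi_j)+\Gamma(w).
$$

A class-$j$ ride of value $v$ served from zone $i$ satisfies $v\le(v-\pi_j)^++\tau_{ij}w_i$. Summing over any allocation feasible for $s$ gives $W(s)\le\sum_jU_j(\pi_j)+w\cdot s$. Hence

$$
\mathrm{OPT}\le\sum_jU_j(\pi_j)+\Gamma(w),
$$

and the scheme has efficiency $\rho$.

For existence, note that $\Gamma$ is convex, nondecreasing and Lipschitz. As in Lemma 2, $\Gamma+F$ has a positive minimizer $w^*$. There is therefore an $S\in\partial\Gamma(w^*)$ with $-S\in\partial F(w^*)$. This means that $S$ maximizes $w^*\cdot s-C(s)$ and that $w^*$ minimizes $L_S$.

We have $w(S)\le w^*$, and Lemma 3 with $S'=S$ gives $S\cdot w^*=S\cdot w(S)$. Thus, for every $s$,

$$
w(S)\cdot s-C(s)\le w^*\cdot s-C(s)\le w^*\cdot S-C(S)=w(S)\cdot S-C(S).
$$

So $S$ is an entry equilibrium. This proves Theorem 1(a). ∎

## S3. Finite fleets and arbitrary algorithms

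### S3.1 Lost requests

We use Erlang's loss formula for general service times [17]. Suppose $n$ servers receive Poisson arrivals at rate $\lambda$, service times are i.i.d. with mean 1, and blocked arrivals are lost. Then the stationary number $X$ of busy servers is Poisson with parameter $\lambda$, conditioned on $X\le n$. The fraction of arrivals lost is $B=\Pr(X=n)$.

This distribution satisfies $\mathbb EX=\lambda(1-B)$ and $\mathbb E[X(X-1)]=\lambda(\mathbb EX-nB)$. Hence

$$
0\le\operatorname{Var}X=\mathbb EX-\lambda B\,(n-\mathbb EX).
$$

If $\lambda\le n$, then $n-\mathbb EX\ge\lambda B$. The loss rate therefore obeys

$$
\lambda B\le\sqrt\lambda. \tag{S6}
$$

We also use that $n$ drivers complete rides at a long-run rate of at most $n$ under any policy. This follows from the elementary renewal theorem applied to each driver's trips.

### S3.2 Performance of the scheme

When $n$ drivers are online, busy or idle, each accrues pay at rate $w(n)$. Requests receive independent draws from the lottery of Lemma 1 for the pair $(w(n),n)$, with ties also resolved independently. Pay depends only on the current count, so Eq. (1) holds at every instant. Integrating over time gives immunity against every on/off strategy.

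To find an entry equilibrium, sort the drivers by cost. Admit the cheapest $n$, where $n$ is the largest index whose cost is at most $w(n)$, or zero if there is none.

Now let $A$ be any entry equilibrium. Put $n=|A|$, $w=w(n)$, $w_+=w(n+1)\le w$ and $\Gamma=\sum_{d\in A}(w-c_d)\ge0$. Accepted quotes form a Poisson process of rate $\lambda\le\min(n,M)$. By Eq. (S6), blocking reduces both ride value and revenue by at most $\bar v\sqrt M$ per unit time. This proves the deficit bound and gives

$$
\text{welfare}\ge\rho\,U(w)+\Gamma-\bar v\sqrt M.
$$

Any $m$ drivers generate value at a rate of at most $U(w_+)+mw_+$. Absent drivers have $c_d\ge w_+$, so

$$
\mathrm{OPT}\le U(w_+)+\sum_d(w_+-c_d)^+\le U(w_+)+\Gamma.
$$

For $u>w_+$, admissibility gives $\rho D(u)\le\tilde D(u)\le n+1$. Lemma 3 with supplies $n+1$ and $n$ gives $\alpha(n+1)(w-w_+)\le w\le\bar v$. Therefore

$$
\rho\,[U(w_+)-U(w)]\le(n+1)(w-w_+)\le\bar v/\alpha.
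$$

The last three displays imply Eq. (6). This proves Theorem 2(a). ∎

### S3.3 No immune algorithm does better

It suffices to treat $\rho<r<1$. By the calculation following Eq. (S3), there are $s_0\in(0,r)$ and $s_1>1$ with

$$
(s_0/s_1)^{1/\alpha}>\frac{1-r}{s_1-r}. \tag{S7}
$$

Fix a small $\varepsilon>0$, and let $M\ge\varepsilon^{-2}$ and $N\ge(s_1+3)M$. Suppose that an $\alpha$-immune algorithm has welfare at least $r\,\mathrm{OPT}-\varepsilon M$ for all costs and all entry equilibria. Let $\bar w_n$ be the average of $w_d(A)$ over all sets $A$ of size $n$ and all $d\in A$, with $\bar w_0=0$.

*Consequences of efficiency.* Take any $A$ of size $n\le N-M$. Set $c_d=w_d(A)$ for $d\in A$ and $c_d=w_d(A\cup\{d\})$ otherwise. Then $A$ is an entry equilibrium with welfare at most $\min(n,M)-\sum_{d\in A}w_d(A)$.

A planner could instead use the $M$ cheapest drivers outside $A$ and accept all requests. By Eq. (S6),

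$$
\mathrm{OPT}\ge M-\sqrt M-\frac M{N-n}\sum_{d\notin A}w_d(A\cup\{d\}).
$$

If $A$ and $d\notin A$ are uniformly random, then $A\cup\{d\}$ is a uniform set of size $n+1$ and $d$ is a uniform member of it. Averaging over $A$ therefore gives

$$
\min(n,M)-n\bar w_n\ge rM(1-\bar w_{n+1})-2\varepsilon M. \tag{S8}
$$

Using $\mathrm{OPT}\ge0$ instead gives $\bar w_n\le1+\varepsilon$ for $M\le n\le N-M$.

*Small fleets.* For $n\le s_0M$, Eq. (S8) reads

$$
r(1-\bar w_{n+1})\le\frac nM(1-\bar w_n)+2\varepsilon.
$$

The case $n=0$ gives $1-\bar w_1\le2\varepsilon/r$, and each later step preserves the bound $1-\bar w_n\le2\varepsilon/(r-s_0)$. For $n_0=\lceil s_0M\rceil$ we obtain

$$
\bar w_{n_0}\ge1-\frac{2\varepsilon}{r-s_0}. \tag{S9}
$$

*Large fleets.* For $s_1M\le n\le N-M$, Eq. (S8) gives

$$
\bar w_n\le\frac{1-r+2\varepsilon}{s_1}+\frac r{s_1}\,\bar w_{n+1}.
$$

Iterate this $M$ times from $n_1=\lceil s_1M\rceil$. Since $n_1+M\le N-M$,

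$$
\bar w_{n_1}\le\frac{1-r+2\varepsilon}{s_1-r}+(1+\varepsilon)(r/s_1)^M. \tag{S10}
$$

*Consequences of immunity.* Let $A$ of size $n$ be present, and let $G\subseteq A$ be a coalition of size $k=\lfloor\alpha n\rfloor\ge2$. If one member $b$ stays offline permanently, the algorithm behaves as if $A\setminus\{b\}$ were present. Hence

$$
\sum_{d\in G\setminus\{b\}}w_d(A\setminus\{b\})\le\sum_{d\in G}w_d(A).
$$

Averaging over $A$, $G$ and $b$ gives $(k-1)\bar w_{n-1}\le k\bar w_n$. For large $M$ it follows that

$$
\bar w_{n_1}\ge\bar w_{n_0}\prod_{n=n_0+1}^{n_1}\Big(1-\frac1{\lfloor\alpha n\rfloor}\Big). \tag{S11}
$$

The product does not depend on the algorithm and tends to $(s_0/s_1)^{1/\alpha}$ as $M\to\infty$. For small $\varepsilon$ and all large $M$, Eqs. (S9)–(S11) contradict Eq. (S7). This proves Theorem 2(b). ∎

## S4. Single fares, caps and floors

The left side of Eq. (7) is continuous and increasing in $r$. For $\ell>0$ it diverges as $r\uparrow1$. Hence $\rho_1$ is well defined. It is positive for $\alpha<1$ and zero for $\alpha=1$.

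### S4.1 An optimal single-fare scheme

For $\alpha=1$, zero fares and zero wages attain efficiency zero. Let $\alpha<1$, and use the wages of Section S2 with $r=\rho_1$. Lemmas 2 and 3 hold for every $r$. It therefore suffices to replace Lemma 1. For each admissible $(p,x)$, we need one fare that gives at most $x$ rides, revenue $px$ and rider surplus at least $rU(p)$.

If $x\le D(p)$, quote $p$ and serve $x$ riders. Drop indifferent riders first, and then ration at random. Since $x\ge rD(p+)$, each rider with value above $p$ is served with probability at least $r$, as required.

If $x>D(p)$, choose units so that $p=x=1$. There is a $v\ge1$ with $rv^\alpha D(v)\ge1$, and thus $vD(v)>1$. Quote the smallest $q\ge1$ with $qD(q)\ge1$. Then $1<q\le v$, and left-continuity gives $qD(q)=1$. The revenue is 1 and the number of rides is $1/q\le1$.

Put $\ell=\ln q$. Since $D(u)<1/u$ on $[1,q)$, we have $U(1)-U(q)\le\ell$. Also $1/q=D(q)\ge D(v)\ge1/(rv^\alpha)$, so $v\ge(q/r)^{1/\alpha}$. The function $(v-q)v^{-\alpha}$ increases in $v$. Using Eq. (7), we find

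$$
U(q)\ge(v-q)D(v)\ge\frac{v-q}{rv^\alpha}\ge r^{-1/\alpha}e^{(1/\alpha-1)\ell}-1\ge\frac{r\ell}{1-r}\ge\frac r{1-r}\,[U(1)-U(q)].
$$

This rearranges to $U(q)\ge rU(1)$.

### S4.2 A matching market

Let $\rho_1<r<1$. Since Eq. (7) fails, there are $\ell>0$ and $0<\kappa<r/(1-r)$ with

$$
r^{1/\alpha}(1+\kappa\ell)>e^{(1/\alpha-1)\ell}. \tag{S12}
$$

Put $q=e^\ell$ and $v=q(1+\kappa\ell)$. Consider one zone and one class with $\tau=1$ and

$$
D(u)=\begin{cases}1,&0\le u\le1,\\ 1/u,&1<u\le q,\\ 1/q,&q<u\le v,\\ 0,&u>v.\end{cases}
$$

Then $U(q)=\kappa\ell$ and $U(1)=(1+\kappa)\ell$, so $U(q)<rU(1)$.

Suppose an $\alpha$-immune single-fare scheme has efficiency $r$. As in Section S1, take the linear cost with slope $w(S)$. The welfare at $S$ is then the rider surplus $V(S)-Sw(S)$, and $\mathrm{OPT}=U(w(S))$. Hence, for every $S>0$,

$$
\text{rider surplus at }S\ \ge\ rU(w(S)). \tag{S13}
$$

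The left side is at most $S(v-w(S))$, and the right side is at least $r(v-w(S))/q$. Thus $w(S)\ge v$ for $S<r/q$. Equations (S1) and (S12) now give

$$
w(1)\ge(r/q)^{1/\alpha}v>1.
$$

Revenue is bounded, so $w(S)\to0$ as $S\to\infty$. Therefore $S^*=\sup\{S:w(S)>1\}$ lies in $[1,\infty)$. Apply Eq. (S1) to a point $S\in[1,S^*]$ with $w(S)>1$ and a point above $S^*$, both close to $S^*$. This shows that there are $S\ge1$ with $w(S)>1$ and $w(S)$ arbitrarily close to 1.

At such an $S$ the revenue $Sw(S)$ exceeds 1. Since $uD(u)\le1$ for $u\le q$, the fare must exceed $q$. The rider surplus is then at most $U(q)$, which is below $rU(w(S))$ when $w(S)$ is close to 1. This contradicts Eq. (S13) and proves Theorem 3(a). ∎

### S4.3 Caps and floors

In the unit market, the clearing fare is 1 for $S<1$ and 0 for $S>1$. A floor and a cap replace these by constants $f_+$ and $f_-\le f_+$. The scheme serves $\min(S,1)$ riders if the fare is at most 1, and none otherwise.

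Suppose it is $\alpha$-immune and has efficiency $r>0$. Equation (S2) forces $w(S)=1$ for small $S$, so $f_+=1$. Thus $w=1$ on $(0,1)$ and $w(S)=f_-/S$ for $S>1$. Letting $s\uparrow1$ and $S\downarrow1$ in Eq. (S1) gives $f_-=1$. But then $w(2)=1/2$, and Eq. (S2) at $S=2$ reads $0\ge r/2$, a contradiction. This proves Theorem 3(b). ∎
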